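# On the Relative Strength of Iterated Split Closures and Their Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting planes are added in rounds, and different rounds may use different families of cuts. We study three hierarchies that extend split cuts: $t$-branch split cuts, $t$-dimensional lattice cuts, and cuts from $t$-row relaxations with continuous slacks. Chvátal–Gomory cuts form level $0$ of each. A *schedule* lists the levels of the closures applied in successive rounds.

Within a hierarchy, a schedule cannot become weaker when a round is inserted or a level is raised. We show that there is no other restriction. Fix any bounds on the number of rounds and on the levels, and assign to each schedule a rational number in $[0,1]$, monotonically in this sense and with value zero for the empty schedule. Then there is a pure 0-1 program on which every schedule closes exactly the assigned fraction of the integrality gap. This determines all dominance relations between iterated closures within each hierarchy. Whenever one schedule fails to dominate another, there is a 0-1 program on which the first closes none of the gap and the second closes all of it.

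## 1 Introduction

The split cuts of Cook, Kannan and Schrijver [CKS90] have been generalized in several directions. Imposing $t$ split disjunctions at once gives the *$t$-branch split cuts* of Li and Richard [LR08], known as *cross cuts* when $t=2$. Requiring $t$ integral linear forms to take integer values gives the *$t$-dimensional lattice cuts* [DGMo20]. For $t=2$ their closure is that of the *crooked cross cuts* [DDG11, DDG12]. Aggregating the constraints into $t$ equations gives *$t$-row cuts*, whose study goes back to [ALWW07]. Precise definitions are in Section 2.

Dash, Günlük and Molinaro [DGM12] compared the elementary closures of split, multi-branch, crooked cross and multi-row cuts. Their comparison also includes one iterated closure: they show that for no $t$ does one round of $t$-branch split cuts dominate two rounds of split cuts. This raises a more general question. Can stronger cuts be traded for fewer rounds, or weaker cuts for more rounds, at least approximately? Should the strong cuts be used first or last?

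In this paper we answer these questions for arbitrary finite sequences of rounds. By a *hierarchy* we mean the multi-branch, the lattice or the multi-row closures, indexed by the *level* $t\ge1$, with the Chvátal–Gomory closure added as level $0$. A *schedule* is a finite sequence $u=(u_1,\dots,u_q)$ of nonnegative integers. Given a hierarchy and a polytope $P$, we write $P_u$ for the set obtained by taking the closure of level $u_1$, then the closure of level $u_2$, and so on.

For a schedule $v=(v_1,\dots,v_r)$, we write $v\preceq u$ if there are indices $j_1<\dots<j_r$ with $v_i\le u_{j_i}$ for all $i$. Equivalently, $u$ arises from $v$ by inserting entries and increasing entries. This is the subword order of Higman [Hig52]. It is immediate that $v\preceq u$ implies $P_u\subseteq P_v$. For integers $T,R\ge1$, let $\mathcal W(T,R)$ be the set of schedules with at most $R$ entries, each at most $T$.

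**The gap closed by a schedule.** A *0-1 program* consists of a rational polytope $P\subseteq[0,1]^N$ containing an integer point and an objective $c$ whose maximum $z_{LP}$ over $P$ exceeds its maximum $z_{IP}$ over $P\cap\mathbb Z^N$. The schedule $u$ *closes the fraction*
$$\frac{z_{LP}-\max\{cx:x\in P_u\}}{z_{LP}-z_{IP}}$$
of the gap.

Quantitative comparisons of single rounds are known for corner relaxations. Basu, Bonami, Cornuéjols and Margot [BBCM11] show that, with two rows, the triangle closure approximates the integer hull within a factor of two, while the split closure gives no constant factor. Averkov, Basu and Paat [ABP18] treat more rows. Our main result describes everything that can happen on general 0-1 programs.

**Theorem 1.1.** *Fix a hierarchy, integers $T,R\ge1$ and a function $f:\mathcal W(T,R)\to[0,1]\cap\mathbb Q$. There is a 0-1 program on which every $u\in\mathcal W(T,R)$ closes exactly the fraction $f(u)$ of the gap if and only if $f(\emptyset)=0$ and $f(v)\le f(u)$ whenever $v\preceq u$.*

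The program we construct is the same for all three hierarchies. The fractions remain the same if the hierarchy changes from round to round, or if crooked cross cuts are used at level $2$. The bounds $T$ and $R$ cannot be dropped, because in $[0,1]^N$ the integer hull is reached by one round of $N$-branch split cuts, and also by $N$ rounds of split cuts.

**Dominance.** Two kinds of separation between iterated closures were known. First, with a continuous variable, no finite number of rounds at level $t-1$ replaces one round at level $t$. This is shown in [CKS90, LR08, DG13] for multi-branch split cuts and in [DGMo20] for lattice cuts. Second, one multi-branch round does not replace two split rounds [DGM12]. The next theorem decides every comparison within a hierarchy, and shows that each failure of dominance is total.

**Theorem 1.2.** *Fix a hierarchy. For any schedules $u$ and $v$ the following are equivalent.*

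1. *$v\preceq u$.*
2. *$P_u\subseteq P_v$ for every rational polytope $P$.*
3. *$P_u=\emptyset$ for every rational polytope $P\subseteq[0,1]^N$, in any dimension $N$, with $P_v=\emptyset$.*
4. *On every 0-1 program on which $v$ closes the whole gap, $u$ closes a positive fraction of it.*

In particular, distinct schedules define distinct operators, and no two closures of different levels commute. For example, on one 0-1 program a round of cross cuts followed by a round of split cuts closes the whole gap, while a thousand split rounds followed by a round of 1000-branch split cuts close nothing. On another program the same holds with both schedules reversed.

The implication from 1 to 2 uses only monotonicity, so it also holds with continuous variables. The subword order is therefore the dominance order for mixed-integer sets as well.

**Rank in the 0-1 cube.** The *level-$t$ rank* of a polytope without integer points is the number of rounds of level $t$ needed to make it empty. Dash and Dubey [DD21] give polytopes in the 0-1 cube whose multi-branch and lattice ranks are linear in the dimension for fixed $t$. Bhardwaj and Narayanan [BN26] show that, in a pure integer polytope, a cross cut can be replaced by a number of split cuts that is polynomial in the encoding length. We determine how the ranks at different levels can be related to one another.

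**Theorem 1.3.** *Let $V\subseteq\mathcal W(T,R)$ be a nonempty set of nonempty schedules. There is a rational polytope $P\subseteq[0,1]^N$ without integer points such that, in each hierarchy and for every $u\in\mathcal W(T,R)$,*
$$P_u=\emptyset\iff v\preceq u\text{ for some }v\in V.$$
*If no schedule in $V$ has an entry $0$, the encoding length of $P$ is polynomial in $T$, $R$ and $|V|$.*

**Corollary 1.4.** *The following hold in each hierarchy.*

*(a) For any integers $r_0\ge r_1\ge\dots\ge r_T\ge1$, some polytope in a 0-1 cube has no integer point and has level-$t$ rank exactly $r_t$ for $t=0,\dots,T$.*

*(b) For fixed $t\ge1$ and arbitrarily large $N$, some polytope in $[0,1]^N$ has no integer point, has level-$t$ rank $1$, and has level-$(t-1)$ rank $\Omega(N^{1/3})$.*

Our polytopes do not distinguish different families of the same level. When $u$ and $v$ belong to different hierarchies, our proofs show that $v\preceq u$ is necessary for dominance. It need not be sufficient, as the separation of cross cuts from crooked cross cuts in [DGM12] shows.

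Several ingredients come from earlier work. Our building block is a variant of the cone over a lattice-free simplex used in [CKS90, LR08, DG13]. The idea of giving one round more independent things to round than a single disjunction can handle appears in Section 6 of [DGM12]. Lower bounds based on half-integral points go back to [CCH89, CL02], and their extension to lattice cuts by linear algebra over $\mathbb F_2$ is due to [DD21]. The new ingredients are a coupling that forces the building blocks to be resolved in a prescribed order, and a transfer to the 0-1 cube that loses no round and no level.

**Organization of the paper.** Section 2 defines the closures and isolates the two properties of them that we use. Section 3 presents our lower bound tool, the Parity Lemma. Section 4 constructs, for each schedule, an integer program that recognizes it. Section 5 moves the construction into the 0-1 cube, and Section 6 proves the results stated above.

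## 2 Preliminaries

From now on all variables are integer variables, except for the slacks in a multi-row relaxation. We define closures for an arbitrary compact convex set $Q\subseteq\mathbb R^n$, so that they can be iterated whether or not they are polyhedral. An affine map is *integral* if all its coefficients, including the constant terms, are integers.

### 2.1 Families of Cuts

If $\pi\in\mathbb Z^n$ and $\pi x\le\beta$ is valid for $Q$, then $\pi x\le\lfloor\beta\rfloor$ is a *Chvátal–Gomory cut*.

A *$t$-branch split cut* is an inequality valid for $Q\setminus\bigcup_{k=1}^t\{x:0<\ell_k(x)<1\}$, for some integral affine functions $\ell_1,\dots,\ell_t$.

A *$t$-dimensional lattice cut* is an inequality valid for $\{x\in Q:\Pi x\in\mathbb Z^t\}$, for some $\Pi\in\mathbb Z^{t\times n}$.

A *crooked cross cut* is an inequality that, for some integral affine functions $\ell_1,\ell_2$, is valid for the intersection of $Q$ with each of the four sets
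$$\{\ell_1\le0,\ \ell_2-\ell_1\le0\},\quad\{\ell_1\le0,\ \ell_2-\ell_1\ge1\},\quad\{\ell_1\ge1,\ \ell_2\le0\},\quad\{\ell_1\ge1,\ \ell_2\ge1\}.$$

Finally, take a rational system $Ax\le b$ of $m$ inequalities valid for $Q$, and a rational $t\times m$ matrix $W$. The associated *$t$-row relaxation* is
$$F=\{(x,s)\in\mathbb Z^n\times\mathbb R^m_+ : WAx+Ws=Wb\}.$$
As in [DGM12], the integer variables are free and the slacks are continuous. Substituting $s=b-Ax$ into an inequality valid for $F$ gives a *$t$-row cut*.

The closure of $Q$ for a family is the set of points of $Q$ that satisfy all its cuts. We denote the five closures by $CG(Q)$, $tBC(Q)$, $tLC(Q)$, $CCC(Q)$ and $tRC(Q)$. Each is contained in $Q$ and is monotone in $Q$. Within a hierarchy, the closure of level $t+1$ is contained in that of level $t$. This gives the following.

**Observation 2.1.** *In each hierarchy, $v\preceq u$ implies $Q_u\subseteq Q_v$.*

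### 2.2 Rounds of Level $t$

Let $k\ge1$, and let $\ell_0,\dots,\ell_k$ be integral affine functions whose sum is the constant $k$. At every integer point, at least one of them is nonpositive. If $h$ is a rational affine function and $h\le\ell_j$ holds on $Q$ for $j=0,\dots,k$, we call $h\le0$ a *simplex cut of order $k$*.

A *round of level $0$* replaces $Q$ by $CG(Q)$. For $t\ge1$, a *round of level $t$* replaces $Q$ by any compact convex set $Q'$ such that

- $tLC(Q)\subseteq Q'\subseteq Q$, and
- $Q'$ satisfies all simplex cuts for $Q$ of order at most $t$.

No round removes an integer point.

**Lemma 2.2.** *For $t\ge1$, passing from $Q$ to $tBC(Q)$, $tLC(Q)$ or $tRC(Q)$ is a round of level $t$. Passing to $CCC(Q)$ is a round of level $2$.*

*Proof.* A point at which $\ell_1,\dots,\ell_t$ are integers lies in none of the sets $\{0<\ell_k<1\}$. For $t=2$ it also lies in one of the four crooked cross sets. Hence $tLC(Q)\subseteq tBC(Q)$ and $2LC(Q)\subseteq CCC(Q)$.

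For a $t$-row relaxation $F$, let the rows of $\Pi$ be a basis of the lattice of integer vectors in the row space of $WA$. There are at most $t$ of them, and they extend to a unimodular matrix. If $x\in Q$ and $\Pi x$ is integral, it follows that $x\in\mathbb Z^n+\ker(WA)$. This kernel is spanned by integer vectors, so $x$ is a convex combination of integer points $x'$ with $WAx'=WAx$. Thus $(x,b-Ax)\in\operatorname{conv}(F)$, which shows $tLC(Q)\subseteq tRC(Q)$.

Now let $h\le0$ be a simplex cut of order $k\le t$. At a point of $Q$ with $h>0$, all $\ell_j$ are positive and $\ell_1+\dots+\ell_k<k$. So $0<\ell_j<1$ for some $j\ge1$. The cut is therefore a $t$-branch split cut, and hence also a lattice cut.

If $k\le2$, then on each crooked cross set one of $\ell_0,\dots,\ell_k$ is nonpositive. (For $k=1$, take any $\ell_2$.) So the cut is a crooked cross cut.

Finally, introduce slacks $s_j=\ell_j-h$ and keep only the $k$ aggregated equations
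$$\ell_j(x)-s_j=\ell_0(x)-s_0,\qquad j=1,\dots,k.$$
Any solution with $x$ integer and $s\ge0$ satisfies $\ell_0(x)-s_0\le\min_j\ell_j(x)\le0$. Substituting for $s_0$ gives $h\le0$, which is therefore a $t$-row cut. $\square$

In Sections 3–5, $Q_u$ denotes the result of applying to $Q$ *any* rounds of levels $u_1,\dots,u_q$.

### 2.3 Notation

We write $[M]=\{1,\dots,M\}$, and $\mathbf 1$ for an all-ones vector. A point $p\in\mathbb R^n$ is *half-integral* if $2p\in\mathbb Z^n$. Its *parity* is $\bar p=2p\bmod2\in\mathbb F_2^n$, the indicator vector of its non-integer coordinates. All random points take finitely many values. We use them only to describe convex combinations.

## 3 Parity Lemma

To show that a point lies in a closure, one must deal with infinitely many disjunctions. At half-integral points, the integrality of a linear form depends only on its coefficients modulo $2$, and this leaves finitely many cases.

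For a polytope $P\subseteq\mathbb R^n$ we define sets $S_u(P)$ recursively. The set $S_\emptyset(P)$ consists of the half-integral points of $P$. If $u$ is the schedule $u'$ followed by $t$, then $S_u(P)$ consists of the half-integral points $p$ with the following property:

> For every linear map $\lambda:\mathbb F_2^n\to\mathbb F_2^{\max(t,1)}$ there is a random point $X\in S_{u'}(P)$ with $\mathbb EX=p$, such that the event $\lambda(\bar X)=0$ has probability one if $t\ge1$, and positive probability if $t=0$.

We call such an $X$ a *response* to $\lambda$ at $p$.

**Lemma 3.1 (Parity Lemma).** *For every schedule $u$, $S_u(P)\subseteq P_u$.*

*Proof.* We use induction on the length of $u$, the empty schedule being trivial. Let $u=(u',t)$, $Q=P_{u'}$ and $p\in S_u(P)$. Every response takes its values in $Q$, so $p\in Q$.

Suppose $t\ge1$. Given $\Pi\in\mathbb Z^{t\times n}$, take a response $X$ to $\lambda=\Pi\bmod2$. Then $\Pi X$ is always integral, so $p=\mathbb EX$ satisfies every lattice cut derived from $\Pi$. Hence $p\in tLC(Q)\subseteq P_u$.

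Suppose $t=0$, and let $\pi x\le\beta$ be valid for $Q$, with $\pi\in\mathbb Z^n$. Take a response $X$ to $\lambda=\pi\bmod 2$. Being half-integral, $\pi X$ is always at most $\lfloor\beta\rfloor+\frac12$. With positive probability it is an integer, and then it is at most $\lfloor\beta\rfloor$. So $\pi p<\lfloor\beta\rfloor+\frac12$. As $\pi p$ is half-integral, $\pi p\le\lfloor\beta\rfloor$. $\square$

**Lemma 3.2.** *The set $S_u(P)$ is monotone in $P$ and contains all integer points of $P$. Moreover, $S_u(P)\times S_u(P')\subseteq S_u(P\times P')$.*

*Proof.* Each claim follows by induction on the length of $u$. A response for $P$ is a response for any larger polytope, and an integer point is its own response. For the product, restrict $\lambda$ to each of the two factors and take independent responses. $\square$

We will also use the following fact several times.

**Lemma 3.3.** *From any finite family of vectors in $\mathbb F_2^d$, one can delete at most $d$ members so that the rest sum to zero.*

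*Proof.* Choose a basis of the span from among the members. The total sum equals the sum of a subset of this basis. Delete that subset. $\square$

## 4 One Schedule Versus All Others

In this section we construct, for a given schedule $v$, a polytope $P^v$ with a distinguished variable $z\in[0,1]$. Schedules $u\succeq v$ force $z=0$, and all other schedules in $\mathcal W(T,R)$ leave a point with $z=1$.

Fix $T,R\ge1$ and set
$$M=TR+2,\qquad \rho=2T^2,\qquad H=2\rho^R.$$
For $t\ge1$ and $a\in\mathbb R^t$, let
$$\ell_0(a)=t-\sum_{k=1}^ta_k,\qquad \ell_k(a)=a_k\quad(k\in[t]),\qquad g(a)=\min_{0\le k\le t}\ell_k(a).$$
The simplex $\Delta_t=\{a:g(a)\ge0\}$ has integer vertices. Its half-integral interior points satisfy $g\ge\frac12$.

Let $v=(t_1,\dots,t_r)$ be a nonempty schedule, of any length, with entries at most $T$. The polytope has $r$ *layers*, each made of $M$ *copies*. Copy $c$ of layer $i$ has variables $x^{ic}\in\mathbb R^{n_i}$ and $y^{ic}\in\mathbb R^{d_i}$. The dimensions are defined from the last layer downwards by
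$$d_r=1,\qquad n_i=\begin{cases}t_i&\text{if }t_i\ge1,\\ d_i&\text{if }t_i=0,\end{cases}\qquad d_{i-1}=Mn_i.$$
Write $x^i=(x^{i1},\dots,x^{iM})$, and define the abbreviations $a^i=(a^{i1},\dots,a^{iM})$ by
$$a^1=x^1,\qquad a^i=x^i-\frac14\sum_{c=1}^My^{i-1,c}\quad(i\ge2).\tag{1}$$
Then $P^v$ is the set of points $(x,y,z)$ satisfying, for all $i\in[r]$ and $c\in[M]$,
$$\|y^{ic}\|_\infty\le H\,g(a^{ic})\qquad\text{if }t_i\ge1,\tag{2}$$
$$y^{ic}=2a^{ic},\quad\|a^{ic}\|_\infty\le\tfrac12\qquad\text{if }t_i=0,\tag{3}$$
$$\sum_{c=1}^My^{rc}=z,\qquad0\le z\le1.\tag{4}$$

These are finitely many rational linear constraints, and the origin satisfies them. They bound the entries of $a$ by $T$, those of $y$ by $H$, and hence those of $x$ by $T+MH/4$, in absolute value. We write $P^v(\zeta)=\{(x,y):(x,y,\zeta)\in P^v\}$.

The idea is that a round of level $t_i$ forces the $y$-variables of layer $i$ to zero, provided those of layer $i-1$ are already zero. Until then, layer $i-1$ can shift layer $i$ relative to the lattice, and the integrality of $x^i$ is of no use.

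### 4.1 Schedules That Contain $v$

**Lemma 4.1.** *Let $Q$ be a compact convex set, and let $\psi$ be an integral affine map with $\psi(Q)\subseteq P^v$. If $v\preceq u$, then $z=0$ on $\psi(Q_u)$.*

*Proof.* Through $\psi$, regard the entries of $x,y,z$ as integral affine functions on the space of $Q$. Suppose that $i=1$, or that all $y^{i-1,c}$ vanish on the current set. Then $a^i=x^i$ on this set. We claim that all $y^{ic}$ vanish after one round of level at least $t_i$.

If $t_i\ge1$, then (2) gives $\pm y^{ic}_k/H\le\ell_j(x^{ic})$ for $j=0,\dots,t_i$. So $\pm y^{ic}_k/H\le0$ are simplex cuts of order $t_i$.

If $t_i=0$, then (3) gives $h\le\frac12$ for $h=\pm x^{ic}_k$. The inequality $h\le0$ is a Chvátal–Gomory cut. It is also a simplex cut of order $1$, for the functions $h$ and $1-h$. So any round gives $x^{ic}=0$, and hence $y^{ic}=0$.

This proves the claim. Apply it for $i=1,\dots,r$ to the rounds that witness $v\preceq u$. Then (4) gives $z=0$. $\square$

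### 4.2 Schedules That Do Not Contain $v$

**Lemma 4.2.** *If $u\in\mathcal W(T,R)$ and $v\not\preceq u$, then $S_u(P^v(1))\ne\emptyset$.*

*Proof.* Let $u=(u_1,\dots,u_q)$. We match $v$ into $u$ greedily. Put $\mu(0)=1$ and
$$\mu(j)=\begin{cases}\mu(j-1)+1&\text{if }u_j\ge t_{\mu(j-1)},\\ \mu(j-1)&\text{otherwise.}\end{cases}$$
Since $v\not\preceq u$, we have $\mu(j)\le r$ for all $j\le q$.

In a layer $h$ with $t_h\ge1$, call copy $c$ *live* if $x^{hc}$ is a half-integral interior point of $\Delta_{t_h}$. Call it *dead* if $x^{hc}$ is a vertex of $\Delta_{t_h}$ and $y^{hc}=0$.

For $0\le j\le q$, let $\mathcal X_j$ be the set of half-integral points of $P^v(1)$ with the following properties.

- (a) All entries of $y$ are integers of absolute value at most $\rho^{q-j}$.
- (b) For $h>\mu(j)$, the vector $x^h$ is integral.
- (c) For $h<\mu(j)$, all $y^{hc}$ are zero.
- (d) In each layer $h\le\mu(j)$ with $t_h\ge1$, every copy is live or dead, and at most $T(q-j)$ copies are dead.

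By (c), we have $a^h=x^h$ for $h\le\mu(j)$. In these layers, constraint (2) follows from (a) and (d), because $H/2=\rho^R$. Note also that $x^h=0$ if $h<\mu(j)$ and $t_h=0$.

We show that $\mathcal X_q\neq\emptyset$ and that $\mathcal X_j\subseteq S_{(u_1,\dots,u_j)}(P^v(1))$ for all $j$. Together these prove the lemma.

**Step 1: $\mathcal X_q$ is nonempty.** Let $i=\mu(q)$. In every layer we take $a^{hc}=\frac12\mathbf 1$ if $t_h\ge1$, and $a^{hc}=\frac12y^{hc}$ if $t_h=0$. Start with $y^{r1}=1$. For $h=r,r-1,\dots,i+1$ in turn, set
$$x^h=\lceil a^h\rceil,\qquad y^{h-1,1}=y^{h-1,2}=2(x^h-a^h).$$
All other $y^{hc}$ are zero, and $x^h=a^h$ for $h\le i$. These choices agree with (1), and all entries of $y$ are $0$ or $1$. The resulting point satisfies (2)–(4) with $z=1$, and (a)–(d) with $j=q$.

**Step 2: preparing a response.** The inclusion holds for $j=0$ by definition. Let $j\ge1$ and $p=(x,y)\in\mathcal X_j$, and put $i=\mu(j)$. Let $\lambda$ be a linear map with values in $\mathbb F_2^{\max(u_j,1)}$, a space of dimension at most $T$. By induction, it suffices to construct a response to $\lambda$ at $p$ with values in $\mathcal X_{j-1}$.

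Let $\lambda_{hc}$ be the restriction of $\lambda$ to the coordinates of $x^{hc}$. Call $\lambda_{hc}(\bar x^{hc})$ the *syndrome* of the copy. As long as $y$ is integral, the value of $\lambda$ on the parity of the point is the sum of all syndromes.

In each layer $h\le i$ with $t_h\ge1$, use Lemma 3.3 to choose a set $J_h$ of at most $T$ live copies such that the syndromes of the other copies sum to zero. At most $T(q-j+1)\le TR<M$ copies are dead or in $J_h$. So we can also fix a live copy $c_h\notin J_h$.

For each such layer with $h<i$ and each $c\in J_h$, replace $x^{hc}$ by a random vertex of $\Delta_{t_h}$ with mean $x^{hc}$. These copies become dead. Now the syndromes sum to zero in every layer other than layer $i$. The treatment of layer $i$ depends on whether the greedy matching advanced in round $j$.

**Step 3: the case $\mu(j-1)=i$.** Here $u_j<t_i$, so $t:=t_i\ge1$. We modify the copies $c\in J_i$ independently of each other.

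Suppose first that $u_j\ge1$. The map $\lambda_{ic}:\mathbb F_2^t\to\mathbb F_2^{u_j}$ has a nonzero kernel vector $e\in\{0,1\}^t$. The point $x^*=\mathbf 1-\frac12e$ is a half-integral interior point of $\Delta_t$ with parity $e$. Put $\eta=1/(2t)$. For $k=0,\dots,t$ we have
$$\ell_k(x^{ic})\ge\tfrac12\ge\eta\,\ell_k(x^*),$$
so the point $x'=(x^{ic}-\eta x^*)/(1-\eta)$ lies in $\Delta_t$. Replace $(x^{ic},y^{ic})$ by

- $(x^*,\,2t\,y^{ic})$ with probability $\eta$, and
- $(w,0)$ otherwise, where $w$ is a random vertex of $\Delta_t$ with mean $x'$.

This preserves the mean, and the new syndrome is always zero.

Suppose next that $u_j=0$. With probability $\frac12$, replace $(x^{ic},y^{ic})$ by $(x^{ic},2y^{ic})$. Otherwise replace it by $(w,0)$, where $w$ is a random vertex with mean $x^{ic}$. This also preserves the mean. With positive probability, all copies in $J_i$ become dead and so have syndrome zero.

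In both situations, subtract from $y^{ic_i}$ the total change in the vectors $y^{ic}$, $c\in J_i$. This correction is integral and has mean zero. It keeps $\sum_cy^{ic}$ fixed, so constraint (4) and the layers above $i$ are unaffected. The new entries of $y$ have absolute value at most
$$\max\{2T,\ 1+T(2T-1)\}\,\rho^{q-j}\le\rho^{q-j+1}.$$
At most $T$ further copies have died in each layer. The random point therefore lies in $\mathcal X_{j-1}$, and it is a response to $\lambda$.

**Step 4: the case $\mu(j-1)=i-1$.** Round each non-integer entry of $x^i$ up or down with probability $\frac12$. This gives an integer vector $x^i+\delta$, where $\delta\in\{0,\pm\frac12\}^{d_{i-1}}$ has mean zero. Its parity $\bar\delta=\bar x^i$ does not depend on the random choices. We now modify layer $i-1$ so that
$$\sum_cy^{i-1,c}=4\delta.\tag{5}$$

If $t_{i-1}\ge1$, set $y^{i-1,c_{i-1}}=4\delta$. This changes no syndrome.

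If $t_{i-1}=0$, all variables of layer $i-1$ are currently zero. Apply Lemma 3.3 to the $M\ge T+2$ vectors $(\lambda_{i-1,c}(\bar\delta),1)$, $c\in[M]$. It yields a nonempty set $E\subseteq[M]$ of even size with $\sum_{c\in E}\lambda_{i-1,c}(\bar\delta)=0$. Choose signs $\varepsilon_c=\pm1$ for $c\in E$ with sum $2$, and set
$$x^{i-1,c}=\varepsilon_c\delta,\qquad y^{i-1,c}=2\varepsilon_c\delta\qquad(c\in E).$$
Constraint (3) holds, and the syndromes of layer $i-1$ sum to zero.

In either situation, (1) and (5) show that $a^i$ is unchanged. So (4) and the constraints of the layers $h\ge i$ still hold. All changes have mean zero, and the new entries of $y$ are integers of absolute value at most $2\le\rho$. Layer $i$ is now integral, so the sum of all syndromes is always zero. The random point lies in $\mathcal X_{j-1}$ and is a response to $\lambda$. $\square$

## 5 General Integer Variables Versus 0-1 Variables

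Replacing an integer variable by its binary digits creates new disjunctions, which can make a schedule stronger. To prevent this, we represent each digit by the sum of a block of 0-1 variables.

**Lemma 5.1.** *Let $m\ge1$, let $P\subseteq[-2^{m-1},2^{m-1}]^n$ be a rational polytope, and put $L=2R(T+9)$ and $N=n(m+1)L$. There is an integral affine map $\varphi:\mathbb R^N\to\mathbb R^n$ that vanishes at some 0-1 point, such that the polytope*
$$\hat P=\{\xi\in[0,1]^N:\varphi(\xi)\in P\}$$
*satisfies $S_u(P)\subseteq\varphi(S_u(\hat P))$ for all $u\in\mathcal W(T,R)$.*

*Proof.* Divide the $N$ coordinates into blocks $B_{ik}$ of size $L$, for $i\in[n]$ and $0\le k\le m$. Define
$$\sigma_{ik}(\xi)=\sum_{b\in B_{ik}}\xi_b-\frac L2,\qquad\varphi_i(\xi)=\sum_{k=0}^m2^k\sigma_{ik}(\xi).$$
Since $L$ is even, $\varphi$ is integral. It vanishes at any 0-1 point with $L/2$ ones in each block.

**Step 1: digits.** Let $D$ be a random half-integral number with $|D|\le2^m$. Put $Y_0=D$ and $Y_{m+1}=0$. For $1\le k\le m$, let $Y_k$ be $\lfloor D/2^k\rfloor$ or $\lceil D/2^k\rceil$, chosen so that its mean given $D$ is $D/2^k$. The *digits* $D_k=Y_k-2Y_{k+1}$, for $0\le k\le m$, satisfy
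$$\sum_{k=0}^m2^kD_k=D,\qquad|D_k|\le3,\qquad D_k\in\mathbb Z\ \text{ for }k\ge1.$$
If $\mathbb ED=0$, then $\mathbb ED_k=0$ for all $k$.

**Step 2: the invariant.** Fix $u=(u_1,\dots,u_q)\in\mathcal W(T,R)$. Let $\mathcal Y_j$ be the set of points $\xi\in\{0,\frac12,1\}^N$ such that

- $\varphi(\xi)\in S_{(u_1,\dots,u_j)}(P)$,
- $\sigma_{ik}(\xi)$ is an integer whenever $k\ge1$, and
- every block has at least $j(T+9)$ entries equal to $\frac12$.

Every $p\in S_u(P)$ is the image of a point of $\mathcal Y_q$. To see this, start from $\frac12\mathbf 1$ and fix any outcome of the digits of each $p_i$. Changing at most six entries of $B_{ik}$ makes $\sigma_{ik}$ equal to the $k$th digit of $p_i$. At least $L-6\ge R(T+9)$ entries of each block remain equal to $\frac12$.

It remains to show that $\mathcal Y_j\subseteq S_{(u_1,\dots,u_j)}(\hat P)$. This is clear for $j=0$. For $j\ge1$, take $\xi\in\mathcal Y_j$ and a linear map $\lambda:\mathbb F_2^N\to\mathbb F_2^{\max(u_j,1)}$, with columns $\lambda_b$. We construct a response with values in $\mathcal Y_{j-1}$.

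**Step 3: the response.** In each block $B_{ik}$, set aside eight coordinates of value $\frac12$. Apply Lemma 3.3 to the vectors $(\lambda_b,1)$, where $b$ ranges over the other coordinates of value $\frac12$ in the block. Let $I_{ik}$ be the set of coordinates that are not deleted, and let $J_{ik}$ consist of the deleted ones and the eight set aside. Then
$$|I_{ik}|\text{ is even},\qquad\sum_{b\in I_{ik}}\lambda_b=0,\qquad8\le|J_{ik}|\le T+9.$$
Fix a coordinate $b_{ik}\in J_{ik}$ in each block.

Let $\lambda'$ be the linear map on $\mathbb F_2^n$ whose $i$th column is $\lambda_{b_{i0}}$. Take a response $X\in S_{(u_1,\dots,u_{j-1})}(P)$ to $\lambda'$ at $\varphi(\xi)$. Let $D_{ik}$ be the digits of $X_i-\varphi_i(\xi)$, and put
$$s_{ik}=\tfrac12|J_{ik}|+D_{ik}\in\big[1,\ |J_{ik}|-1\big].$$

We obtain a random point $\Xi$ from $\xi$ by reassigning the coordinates in each $J_{ik}$ so that they sum to $s_{ik}$. Coordinate $b_{ik}$ stays at $\frac12$ if $s_{ik}\notin\mathbb Z$, and otherwise becomes $0$ or $1$ with equal probability. The other $|J_{ik}|-1$ coordinates receive a uniformly random 0-1 vector with the required sum. Such a vector exists by the bounds on $s_{ik}$.

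We have $\sigma_{ik}(\Xi)=\sigma_{ik}(\xi)+D_{ik}$. Hence $\varphi(\Xi)=X$ and $\Xi\in\mathcal Y_{j-1}$. Coordinate $b_{ik}$ has mean $\frac12$, and $\mathbb Es_{ik}=\frac12|J_{ik}|$. By symmetry, every other coordinate in $J_{ik}$ also has mean $\frac12$. Thus $\mathbb E\Xi=\xi$.

Since $|I_{ik}|$ is even, $s_{ik}$ is an integer exactly when $\sigma_{ik}(\Xi)$ is. This always holds for $k\ge1$, and for $k=0$ it holds exactly when $X_i$ is an integer. So the non-integer coordinates of $\Xi$ are those in the sets $I_{ik}$, together with the $b_{i0}$ for which $X_i\notin\mathbb Z$. It follows that $\lambda(\bar\Xi)=\lambda'(\bar X)$, and $\Xi$ is a response to $\lambda$. $\square$

## 6 Gaps, Dominance and Ranks

We now combine the previous two sections. By Lemma 2.2, a statement proved for arbitrary rounds applies to all three hierarchies, and also to schedules that mix them with each other or with crooked cross cuts.

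**Theorem 1.1 (restated).** *A function $f:\mathcal W(T,R)\to[0,1]\cap\mathbb Q$ gives the fractions of the gap closed on some 0-1 program, in a fixed hierarchy, if and only if $f(\emptyset)=0$ and $f$ is monotone with respect to $\preceq$. In that case one program gives these fractions for every choice of rounds of the prescribed levels.*

*Proof.* Necessity follows from Observation 2.1.

For sufficiency, let $0=\alpha_0<\alpha_1<\dots<\alpha_s=1$ be rational numbers that include all values of $f$. Let $v^*$ be the schedule consisting of $R+1$ ones, and define
$$V_k=\{v\in\mathcal W(T,R):f(v)\ge\alpha_k\}\cup\{v^*\},\qquad k\in[s].$$
Every schedule in $V_k$ is nonempty, because $f(\emptyset)=0$. For $u\in\mathcal W(T,R)$, monotonicity shows that some $v\in V_k$ satisfies $v\preceq u$ if and only if $f(u)\ge\alpha_k$.

Let $P$ be the polytope with variables $z_1,\dots,z_s$ and separate variables $(x^{k,v},y^{k,v})$ for each $k\in[s]$ and $v\in V_k$, subject to
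$$(x^{k,v},y^{k,v},z_k)\in P^v.$$
Take $\varphi$ and $\hat P$ from Lemma 5.1. The objective on $\hat P$ is
$$\sum_{k=1}^s(\alpha_k-\alpha_{k-1})\,z_k,$$
composed with $\varphi$. Its constant term does not affect the fractions of the gap.

Let $u\in\mathcal W(T,R)$. By Lemma 4.1, $z_k=0$ on $\varphi(\hat P_u)$ whenever $\alpha_k\le f(u)$. So the objective is at most $1-f(u)$ on $\hat P_u$.

Conversely, fix $z_k=0$ if $\alpha_k\le f(u)$, and $z_k=1$ otherwise. The corresponding slice of $P$ is the product of this integer vector and the polytopes $P^v(z_k)$. Each factor $P^v(0)$ contains the origin. Each factor $P^v(1)$ has $v\not\preceq u$, so $S_u(P^v(1))\ne\emptyset$ by Lemma 4.2. By Lemma 3.2, $S_u(P)$ contains a point with these values of $z_k$. Lemmas 5.1 and 3.1 then give a point of $\hat P_u$ with objective value $1-f(u)$.

The maximum over $\hat P_u$ is therefore exactly $1-f(u)$. In particular, $z_{LP}=1$. The polytope $\hat P$ contains a 0-1 point, since $0\in P$. Lemma 4.1 with $u=v=v^*$ shows that all $z_k$ vanish at every integer point of $\hat P$. Hence $z_{IP}=0$, and $u$ closes exactly the fraction $f(u)$. $\square$

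**Theorem 1.3 (restated).** *For every nonempty set $V\subseteq\mathcal W(T,R)$ of nonempty schedules, some rational polytope in a 0-1 cube has no integer point and is made empty by $u\in\mathcal W(T,R)$ exactly when $v\preceq u$ for some $v\in V$. If no schedule in $V$ has an entry $0$, its encoding length is polynomial in $T$, $R$ and $|V|$.*

*Proof.* Apply Lemma 5.1 to $P=\prod_{v\in V}P^v(1)$.

Suppose $v\preceq u$ for some $v\in V$. Let $\psi$ be the component of $\varphi$ that belongs to $v$, extended by the constant $z=1$. Lemma 4.1 says that $z=0$ on $\psi(\hat P_u)$, so $\hat P_u=\emptyset$. Taking $u=v$ shows that $\hat P$ has no integer point.

If no $v\in V$ satisfies $v\preceq u$, then Lemmas 4.2, 3.2, 5.1 and 3.1, in this order, give $\hat P_u\ne\emptyset$.

If $v$ has no entry $0$, then $n_i\le T$ and $d_i\le MT$ in every layer. So $P^v$ has polynomially many variables and constraints. Also $\log H=O(R\log(2T))$, so Lemma 5.1 applies with $m=O(R\log(2T))$. This gives the bound on the encoding length. $\square$

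**Theorem 1.2 (restated).** *In a fixed hierarchy, $v\preceq u$ implies statements 2, 3 and 4 of Theorem 1.2. If $v\not\preceq u$, all three fail.*

*Proof.* If $v\preceq u$, then statement 2 is Observation 2.1, and it implies statements 3 and 4.

If $v\not\preceq u$, then $v$ is nonempty. Choose $T$ and $R$ with $u,v\in\mathcal W(T,R)$. Theorem 1.3 with $V=\{v\}$ gives a polytope in a 0-1 cube that is made empty by $v$ but not by $u$. So statements 2 and 3 fail. Next, define $f(w)=1$ if $v\preceq w$, and $f(w)=0$ otherwise. This function is monotone and $f(\emptyset)=0$. Theorem 1.1 gives a 0-1 program on which $v$ closes the whole gap and $u$ closes none of it, so statement 4 fails. $\square$

*Proof of Corollary 1.4.* (a) We may assume $T\ge1$, by appending $r_1=r_0$ if necessary. Apply Theorem 1.3 with $R=r_0$, where $V$ contains, for each $t=0,\dots,T$, the schedule of $r_t$ entries equal to $t$. Then $k\le R$ rounds of level $t$ make the polytope empty exactly when $k\ge r_{t'}$ for some $t'\le t$. Since the sequence is nonincreasing, this means $k\ge r_t$.

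(b) Apply Theorem 1.3 with $T=t$, $V=\{(t)\}$ and arbitrary $R$. The level-$t$ rank is $1$, and the level-$(t-1)$ rank exceeds $R$. The polytope $P^{(t)}(1)$ has $n=M(t+1)$ variables. For fixed $t$, each of $n$, $m$ and $L$ in Lemma 5.1 is $O(R)$. Hence $N=O(R^3)$, and the level-$(t-1)$ rank is $\Omega(N^{1/3})$. $\square$
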